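# Exact Error Exponents for Convex Fusion of Sparse Squared-Exponential Gaussian Process Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative scalar field mapping, each of $p$ robots keeps $M$ values, and the local Gaussian process maps are fused by a pointwise average such as the product of experts (PoE). Ding et al. proposed to coordinate the choice of the retained points. This letter studies how much coordination can achieve for the squared exponential kernel, with $M$ and the dimension $d$ fixed and $p$ growing.

For exact local posteriors, with selection and weights independent of the measured values, the least error of any nonnegative weighting is $p^{-2/\theta+o(1)}$. Here $\theta(M,d)$ solves an explicit lattice-point problem. Consulting one robot per test point gives $p^{-1/\theta+o(1)}$, so averaging can double the exponent and can do no more.

On an interval with noise-free values, the optimal rate of uncorrected PoE is exactly $p^{1-2M}$ for every analytic field that does not decay at infinity, even if the sites are chosen knowing the field. It is attained when neighboring robots share all but one of their sites. With a positive variance correction and bounded local means, the PoE error on such fields stays bounded away from zero in every dimension.

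## I. INTRODUCTION

A robot team can map a scalar field without pooling its measurements. Each robot builds a local map by Gaussian process regression (GPR), and a consensus protocol averages these maps point by point.

To bound computation, each robot keeps only $M$ points. Ding, Zheng, Zhang and Liu [1] observed that robots selecting independently tend to retain repeated information. They let the fused map guide the selection and reported better accuracy.

However, their error bound compares the consensus output with the PoE map. It does not say how accurate that map can be. The team stores $pM$ values, and a centralized predictor with that many values converges faster than every power of $p$. This letter asks how much of that accuracy the best coordination can recover.

### A. Related Work

PoE and its generalizations [2], [3] are common fusion rules in multi-agent GPR [1], [4]. Ref. [5] shows that variance-based rules can be inconsistent for unfavorable designs, and Ref. [6] proves suboptimal PoE rates in a white noise model. Ref. [7] gives lower bounds for a single sparse model. None of these limits a team whose subsets are chosen optimally. Nested Kriging [5] allows signed weights, and recent multi-robot methods [8], [9] exchange joint information on inducing variables. Such rules lie outside the class studied here.

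In one dimension, PoE resembles the blends of local polynomial interpolants in [10]–[12]. For $M$-point interpolants, the estimates stated there have order at most $M$. Saturation is classical for Shepard's operator, the analogue of $M=1$ [13]. Consulting one robot per point is a library approximation problem, for which anisotropic constructions are known [14]. We are not aware of earlier matching bounds for optimally selected subsets of general size $M$.

Several ideas below are borrowed. Inequality (7) is related to Korovkin's saturation argument and to the miscalibration of averaged forecasts [15]. Raising the order by a convex combination of stencils is the principle of WENO schemes [16]. The coupling in Lemma 1 is a case of Efron's monotonicity [17], and (9) is the sparse grid formula [18]. Lemma 2 uses monomial degeneration as in [19], [20] and the semicontinuity theorem of [21].

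### B. Main Contributions

All results concern the squared exponential kernel with fixed $M$ and $d$.

- We find the exact error exponent of convex fusion for all $M$ and $d$, for exact local posteriors with measurement-independent selection and weights (Theorem 1).
- We find the exact rate $p^{1-2M}$ of uncorrected, noise-free PoE on an interval. The lower bound holds for each nondecaying analytic field and allows data-dependent selection. Sites kept a distance of order $1/p$ apart cannot beat $p^{-M}$ in maximum root mean square error, so repeated information helps (Theorem 2).
- For nondecaying analytic fields and bounded local means, we show that the corrected PoE map of [1] has an error floor independent of team size, paths and selection rule (Theorem 3).

## II. PRELIMINARIES AND SYSTEM MODELING

### A. Problem Statement

**(Field Model)** The workspace is $\mathcal X=[0,L]^d$, and the normalized kernel is $\kappa(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$. Robot $i$ reports a mean $\mu_i(x)$ and a variance $\Sigma_i(x)$ for the field $f$.

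**(Fusion Model)** We assume that consensus has converged. A *convex fusion rule* outputs
$$\tilde\mu(x)=\sum_i w_i(x)\mu_i(x),\qquad w_i\ge0,\quad\sum_iw_i=1.\tag{1}$$
Consensus on $(w_i\mu_i,w_i)$ implements any such rule with the message size of [1]. PoE with correction $\sigma_n\ge0$ uses
$$w_i(x)\propto(\Sigma_i(x)+\sigma_n^2)^{-1}.\tag{2}$$
When $\sigma_n=0$, we ignore the null set where some variance vanishes.

For $f\sim\mathcal{GP}(0,\kappa)$, the root mean square error is
$$E(x)=\big(\mathbb E|f(x)-\tilde\mu(x)|^2\big)^{1/2}.$$
Positive constants $c,C$ may depend on $M,d,L$ and on auxiliary exponents. They never depend on $p$, $\sigma_n$ or the selection.

### B. Gaussian Process Regression

The reproducing kernel Hilbert space $\mathcal H$ has the orthonormal basis $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$. The correspondence $f(x)\leftrightarrow\kappa_x:=\kappa(x,\cdot)$ is an isometry.

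For a set of sites $Z$, let $P_Z$ project onto $\operatorname{span}\{\kappa_z:z\in Z\}$, and put $R_Z=I-P_Z$. With noise-free values on $Z$, the error $f(x)-\mu_Z(x)$ corresponds to $R_Z\kappa_x$, and $\Sigma_Z(x)=\|R_Z\kappa_x\|^2$.

Let $d=1$, $Z=(z_1,\dots,z_m)$ and $\omega_Z(x)=\prod_l(x-z_l)$. Square brackets denote divided differences. Newton's formula for $z\mapsto\kappa_z$ gives
$$R_Z\kappa_x=\omega_Z(x)\,r(Z,x),\qquad r(Z,x)=R_Z\kappa[Z,x].\tag{3}$$
The vectors $\kappa[z_1],\kappa[z_1,z_2],\dots,\kappa[Z,x]$ depend analytically on the nodes. They are independent even when nodes coincide, because $e^{-x^2/2}$ times a polynomial can match any Hermite data. Hence $r$ extends to a **real-analytic, nowhere vanishing** map on $\mathbb R^{m+1}$.

For a deterministic field, $\mu_Z=\sum_l v_l(Z)\kappa[z_1,\dots,z_l]$. Here $v(Z)$ is the inverse Gram matrix of these vectors applied to $(f[z_1,\dots,z_l])_l$. Therefore
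$$f(x)-\mu_Z(x)=\omega_Z(x)\,g(Z,x),\qquad g(Z,x)=(f-\mu_Z)[Z,x].\tag{4}$$
Both $v$ and $g$ are smooth, or real-analytic, whenever $f$ is.

Since $\|\partial_z^m\kappa_z\|^2=(2m-1)!!\le2^mm!$, Eq. (3) also bounds the centralized error. A tensor grid with $m^d\le pM$ sites has error at most $d(\sqrt2L)^m/\sqrt{m!}$.

### C. Recursive sparse update for streaming data

The recursion of [22], used in [1], maintains maps of the form
$$\mu_i\in\operatorname{span}\{\kappa_z:z\in Z_i\},\qquad \Sigma_i(x)=\langle\kappa_x,S_i\kappa_x\rangle,\quad0\preceq S_i\preceq I,\tag{5}$$
with $Z_i\subset\mathcal X$ and $|Z_i|\le M$ after compression. Indeed, $S$ starts at $I$. An observation at $x$ with noise variance $\sigma_e^2$ subtracts $S\kappa_x\otimes S\kappa_x/(\sigma_e^2+\langle\kappa_x,S\kappa_x\rangle)$. A deletion leaving the sites $Z$ replaces $S$ by $P_ZSP_Z+R_Z$. Both steps preserve $0\preceq S\preceq I$.

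## III. CONVEX FUSION OF SPARSE GAUSSIAN PROCESS MAPS

For $a\in(0,\infty)^d$, let $\Lambda(a)=\{\alpha\in\mathbb N_0^d:a\cdot\alpha<1\}$. Define
$$\theta=\theta(M,d)=\min\{a_1+\dots+a_d:\ |\Lambda(a)|\le M\}.\tag{6}$$
The feasible set is closed and forces $a_j\ge1/M$, so the minimum exists. In particular, $\theta(M,1)=1/M$.

### A. Coordinated selection and fusion weights

The Chebyshev grid of order $n$ consists of the nodes $z_j=L\sin^2(\pi j/2n)$, $0\le j\le n$. A *chain* is a sequence $\emptyset=W_0\subset W_1\subset\dots\subset W_M$ in which $W_m$ consists of $m$ consecutive nodes. There are at most $2^{M-1}(n+1)$ chains.

**Lemma 1.** *Let $d=1$ and $n\ge2M$. For each $x\in[0,L]$ there is a probability distribution $\Pi_x$ on chains such that, for $0\le m\le M$,*
$$\|R_{W_m}\kappa_x\|\le Cn^{-m}\ \text{ on its support},\qquad \|\mathbb E_{\Pi_x}R_{W_m}\kappa_x\|\le Cn^{-2m}.$$

*Proof:* An explicit construction is in Appendix A.

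> **Algorithm 1: Coordinated mapping at scale $\epsilon\in(0,1]$**
>
> 1. Take a minimizer $a$ of (6). On axis $j$, use the grid of order $n_j=2M\lceil\epsilon^{-a_j}\rceil$.
> 2. Assign one robot to each tuple $(W^1,\dots,W^d)$ of chains. Let $t^j_0,\dots,t^j_{M-1}$ be the nodes of $W^j$ in order of entry.
> 3. This robot keeps the field values at $Z=\{(t^1_{\alpha_1},\dots,t^d_{\alpha_d}):\alpha\in\Lambda(a)\}$ and computes $\mu_Z$.
> 4. It enters consensus with the weight $w(x)=\prod_j\Pi_{x_j}(W^j)$.

The algorithm is deterministic and uses at most $C_0\epsilon^{-\theta}$ robots. Each robot can compute its weight from the grids alone.

### B. Error bounds for convex fusion

**Assumption 1** (Exact Local Posteriors). The field is drawn from $\mathcal{GP}(0,\kappa)$. Each robot keeps at most $M$ numbers. Each number is an element of the closed linear span of the field values, plus centered Gaussian noise that is independent of $f$ and may be zero. The maps $\mu_i,\Sigma_i$ are the posterior mean and variance given the numbers kept by robot $i$.

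**Assumption 2** (Planned Selection). The retained functionals, noise levels and weights do not depend on measured values. They may otherwise be optimized jointly over the team.

Under these assumptions, $\mathbb E[f(x)(f(x)-\mu_i(x))]=\Sigma_i(x)$. Every local error is thus nonnegatively correlated with the same variable $f(x)$, and averaging cannot cancel that component. The Cauchy–Schwarz and triangle inequalities give
$$\sum_iw_i\Sigma_i\ \le\ E\ \le\ \sum_iw_i\Sigma_i^{1/2}\ \le\ 1.\tag{7}$$

The next lemma bounds the region where one robot can have a small variance.

**Lemma 2.** *For $0<\theta'<\theta$, every subspace $V\subset\mathcal H$ of dimension at most $M$, and every $\epsilon>0$,*
$$|\{x\in\mathcal X:\operatorname{dist}(\kappa_x,V)\le\epsilon\}|\le C\epsilon^{\theta'},$$
*where $C$ is independent of $V$ and $\epsilon$.*

*Proof:* See Appendix B.

Let $\mathcal E_{\rm cvx}(p)$ be the infimum of $\int_{\mathcal X}E(x)\,dx$ over teams of at most $p$ robots and rules (1) satisfying Assumptions 1 and 2. Define $\mathcal E_{\rm one}(p)$ by requiring $w_i(x)\in\{0,1\}$, and $\mathcal E_{\rm PoE}(p,\sigma_n)$ by requiring (2).

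**Theorem 1.** *For all $M,d,p\ge1$ and every $\eta>0$:*

*(a)* $\ cp^{-1/\theta-\eta}\le\mathcal E_{\rm one}(p)\le Cp^{-1/\theta}$.

*(b)* $\ cp^{-2/\theta-\eta}\le\mathcal E_{\rm cvx}(p)\le Cp^{-2/\theta}$.

*(c) Let $0\le\sigma_n\le1$ and $\Delta=\max\{p^{-1/\theta},\sigma_n\}$. If $\theta>2$, then $\mathcal E_{\rm PoE}\ge c$. If $\theta\le2$, then*
$$c\Delta^{2-\theta+\eta}\le\mathcal E_{\rm PoE}(p,\sigma_n)\le C\Delta^{\min\{1,\,2-\theta\}-\eta}.$$

*The upper bounds use only noise-free point values in $\mathcal X$. Those in (a) and (b) also hold for $\sup_xE(x)$.*

*Proof:* See Appendix C.

The upper bounds on the three infima also hold for noisy sensors with unlimited repeated sampling, by dominated convergence. For $\sigma_n=0$, the PoE exponent is at most $\max\{2/\theta-1,0\}$. Thus no planned selection makes PoE optimal among convex rules.

## IV. PRODUCT OF EXPERTS WITH ARBITRARY SELECTION

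The selection rule of [1] depends on the measurements. We therefore drop Assumptions 1 and 2 and give lower bounds for individual fields.

**Assumption 3** (Nondecaying Analytic Field). The field $f$ is real-analytic on $\mathbb R^d$ and does not tend to zero at infinity.

Almost every sample of the prior satisfies this assumption. Its expansion in the basis of Section II-B is entire, and stationarity rules out decay.

### A. The exact rate on an interval

**Theorem 2.** *Let $d=1$, $p\ge2$ and $\sigma_n=0$. Suppose that each robot conditions on noise-free values at between $1$ and $M$ sites of $[0,L]$, and that the maps are fused by PoE.*

*(a) On the Chebyshev grid of order $n=p+M-2$, let robot $i=0,\dots,p-1$ keep $\{z_i,\dots,z_{i+M-1}\}$. Then $\sup_xE(x)\le Cp^{1-2M}$. For every $f\in C^\infty(\mathbb R)$,*
$$\sup_{[0,L]}|f-\tilde\mu|\le C_f\,p^{1-2M}.$$

*(b) If $f$ satisfies Assumption 3, there is $c_f>0$ such that every $p$ and every choice of sites give*
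$$\int_0^L|f-\tilde\mu|\,dx\ge c_f\,p^{1-2M}.$$

*(c) Suppose that the sites are fixed in advance, no site is shared, and any two are at least $\delta\le\min\{1,L\}$ apart. Then $\sup_xE(x)\ge c\delta^M$.*

*Proof:* See Appendix D.

For $M\ge2$, the $p+M-1$ shared sites in (a) thus give a better rate than any $pM$ distinct sites with separation of order $1/p$. The proof of (a) also applies to polynomial interpolants blended with weights $\omega_Z^{-2}$. This is the member $\gamma=2$ of the family in [11], which therefore has order $2M-1$ on Chebyshev grids for smooth functions.

### B. The error floor with a variance correction

The convergence theorem of [1] requires a positive correction and bounded local means. The next result shows that these two conditions create an error floor.

**Theorem 3.** *Let $f$ satisfy Assumption 3, and fix $\sigma_0,\bar\mu>0$. There is $c_*=c_*(f,M,d,L,\sigma_0,\bar\mu)>0$ with the following property. For any number of maps of the form (5) with $|\mu_i|\le\bar\mu$ on $\mathcal X$, and any $\sigma_n\ge\sigma_0$, the PoE map satisfies*
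$$\int_{\mathcal X}|f-\tilde\mu|\,dx\ge c_*.$$

*Proof:* See Appendix E.

The statement is deterministic. It covers every path, noise realization, running time and deletion rule for which the local means obey the bound. Table I collects the results.

**TABLE I.** Best achievable error for fixed $M$ and $d$.

| Fusion rule | Setting | Error |
|---|---|---|
| One robot per point | Assumptions 1, 2 | $p^{-1/\theta+o(1)}$ |
| Best convex weights | Assumptions 1, 2 | $p^{-2/\theta+o(1)}$ |
| PoE, $\sigma_n=0$ | Assumptions 1, 2; $1\le\theta\le2$ | $p^{1-2/\theta+o(1)}$ |
| PoE, $\sigma_n=0$ | Assumption 3; $d=1$; no noise | $\Theta(p^{1-2M})$ |
| PoE, $\sigma_n\ge\sigma_0$ | Assumption 3; bounded means | $\Theta(1)$ |

## V. WORKED EXAMPLES

### A. Why shared sites help

Take $M=2$ on the integer grid and treat $r$ in (3) as constant. The numerator of the PoE error is then proportional to $\sum_i1/\omega_{Z_i}(x)$. Overlapping and disjoint pairs give, respectively,
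$$\sum_{i\in\mathbb Z}\frac1{(x-i)(x-i-1)}=0,\qquad\sum_{i\in\mathbb Z}\frac1{(x-2i)(x-2i-1)}=-\frac\pi{\sin\pi x}.$$
Near a shared site, the two robots make opposite leading errors, and PoE cancels them.

The toy field $\sin2x+\cos6x+0.5$ of [1] satisfies Assumption 3. With ten noise-free sites per robot, its optimal uncorrected PoE error has order exactly $p^{-19}$.

### B. Exponents in the plane

The experiment in [1] keeps $13$ points per robot in dimension two. Here $\theta=7/15$, attained at $a=(1/5,4/15)$.

To check optimality, let $a_1\le a_2$ and $a_1+a_2<1/2$. Then $\Lambda(a)$ contains $(2,2)$ and a point from each of the twelve pairs in $\{0,\dots,4\}^2$ that are symmetric about it. So $|\Lambda(a)|\le13$ excludes $(5,0)$ and $(1,3)$, and
$$a_1+a_2=\tfrac13(a_1+3a_2)+\tfrac23a_1\ge\tfrac7{15}.$$
Under Assumptions 1 and 2, the optimal exponents are therefore $15/7$ for one robot per point and $30/7$ for convex fusion. The exponent of uncorrected PoE lies between $15/7$ and $23/7$.

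In general, the unit cubes based at $\Lambda(a)$ cover a simplex of volume $1/(d!\prod_ja_j)$, which gives $M\ge(d/\theta)^d/d!$. Equal $a_j$ attain this asymptotically as $M\to\infty$. In the plane, the convex exponent thus grows like $\sqrt{2M}$.

## VI. CONCLUSIONS

For exact local posteriors with planned selection, convex fusion can double the error exponent of the best local map, and no coordination does better. On an interval, uncorrected noise-free PoE falls short of that limit by exactly one power of $p$.

Two questions remain open. For $d\ge2$ and $\theta<1$, the PoE bounds in Theorem 1(c) do not match. For data-dependent selection in $d\ge2$, only the qualitative floor of Theorem 3 is proved. The constants are not explicit, so the results do not predict the accuracy of a small team.

## APPENDIX A: Proof of Lemma 1

If $x$ is a node, take any chain with $W_1=\{x\}$. If $x<z_M$ or $x>z_{n-M}$, let $W_m$ be the first or last $m$ nodes, respectively. These lie within $Cn^{-2}$ of $x$, so (3) gives both bounds.

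Otherwise $z_j<x<z_{j+1}$ with $M\le j<n-M$. For $0\le s\le m$, let $W_{m,s}=\{z_{j+s-m+1},\dots,z_{j+s}\}$. The number $\omega_{m,s}:=\omega_{W_{m,s}}(x)$ has sign $(-1)^s$ and modulus at most $Cn^{-m}$. By (3), all these windows satisfy the first bound.

Define probabilities
$$\pi_m(s)=c_m\binom ms|\omega_{m,s}|^{-1},\qquad 0\le s\le m.$$
Since $\pi_m(0)\le1$, the normalizer satisfies $c_m\le Cn^{-m}$. By (3),
$$\sum_s\pi_m(s)R_{W_{m,s}}\kappa_x=c_m\sum_s(-1)^s\binom ms r(W_{m,s},x).$$
The last sum is an $m$th difference, with step $1/n$, of a function whose derivatives are bounded independently of $n$ and $x$. The whole expression is therefore $O(n^{-2m})$.

It remains to nest the windows. Put $\lambda_l=x-z_{j+1-l}$ and $\nu_l=z_{j+l}-x$, which are positive and increasing for $l\ge1$. For $m<M$ and $0\le s\le m+1$,
$$\frac{\pi_m(s)}{\pi_{m+1}(s)}\propto(m+1-s)\lambda_{m+1-s},\qquad\frac{\pi_m(s-1)}{\pi_{m+1}(s)}\propto s\,\nu_s.$$
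The first ratio decreases in $s$ and the second increases. Hence, if $s_m\sim\pi_m$, then $s_{m+1}$ lies stochastically between $s_m$ and $s_m+1$.

Generate all $s_m$ as quantiles of one uniform variable. Then $s_m\le s_{m+1}\le s_m+1$, so the sets $W_{m,s_m}$ form a chain. Let $\Pi_x$ be its law. ∎

## APPENDIX B: Proof of Lemma 2

We use two known facts, in which $|\cdot|$ is the Euclidean norm.

**Fact 1** ([21, Main Theorem 0.2(2)], applied to $\log|Q|$). Let $Q_\nu\to Q$ coefficientwise be polynomial maps $\mathbb C^d\to\mathbb C^k$ of bounded degree. Suppose that $|Q|^{-2s'}$ is integrable near a compact set $K$, and let $0<s<s'$. Then $|Q_\nu|^{-2s}\to|Q|^{-2s}$ in $L^1$ on a neighborhood of $K$.

**Fact 2** (see [23] for a single polynomial). Let $\Phi$ be a polynomial map with real coefficients. If $|\Phi|^{-2s}$ is integrable on a complex neighborhood of a real point, then $|\Phi|^{-s}$ is integrable on a real neighborhood of that point.

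For Fact 2, take a log resolution over $\mathbb R$ of the ideal generated by the components of $\Phi$ [24]. Near each real point of the compact fiber, $|\Phi|\asymp\prod|u_j|^{b_j}$ and the Jacobian has modulus $\asymp\prod|u_j|^{k_j}$, for real and complex $u$. Either integral converges there exactly when $sb_j<k_j+1$ for all $j$.

Let $\mathcal P$ be the space of real polynomials of degree at most $M$ in each variable. Put $k=(M+1)^d-M$, and let $0<s<\theta$.

*Step 1: monomials.* Let $Q_0=(z^{\beta_1},\dots,z^{\beta_k})$, with distinct $\beta_l\in\{0,\dots,M\}^d$. We claim that, on the open unit polydisc,
$$|Q_0(z)|\ge\prod_j|z_j|^{1/\theta}.\tag{8}$$
We may assume that all $z_j\ne0$ and $|Q_0(z)|<1$. Set $a_j=\log|z_j|/\log|Q_0(z)|>0$. Then $a\cdot\beta_l\ge1$ for every $l$, so $\Lambda(a)$ has at most $M$ points in $\{0,\dots,M\}^d$.

This forces $Ma_j\ge1$ for each $j$, so $\Lambda(a)$ has no other points. Thus $\sum_ja_j\ge\theta$, which is (8). Consequently $|Q_0|^{-2s}$ is integrable near $0$ for every $s<\theta$.

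*Step 2: independent polynomials.* Let $Q=(q_1,\dots,q_k)\in\mathcal P_{\mathbb C}^k$ have linearly independent components. We show that $|Q|^{-2s}$ is locally integrable on $\mathbb C^d$. Since $\mathcal P_{\mathbb C}$ is translation invariant, it suffices to consider the origin.

Give $z_j$ the weight $v_j=(M+1)^{j-1}$, so that the monomials of $\mathcal P$ have distinct weights. Gaussian elimination changes $|Q|$ by a bounded factor and gives $q_l=z^{\beta_l}+{}$terms of higher weight, with distinct $\beta_l$. As $t\downarrow0$,
$$Q_t(z):=\big(t^{-v\cdot\beta_l}q_l(t^{v_1}z_1,\dots,t^{v_d}z_d)\big)_l\longrightarrow Q_0(z).$$
By Step 1 and Fact 1, $|Q_t|^{-2s}$ is integrable near $0$ for some $t>0$. Undoing the scaling proves the claim.

*Step 3: a uniform real estimate.* Give $\mathcal P$ the inner product that makes $q\mapsto e^{-|x|^2/2}q$ an isometry into $\mathcal H$. Let $\mathcal F\subset\mathcal P^k$ be the compact set of orthonormal $k$-tuples. Let $K$ be a closed polydisc with $\mathcal X$ in its interior. By Step 2 and Fact 1, $\int_K|Q|^{-2s}$ is bounded for $Q$ in a complex neighborhood of $\mathcal F$.

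Fix an integer $m\ge1$ and treat the coefficients of $Q$ as variables. The real polynomial map
$$\Phi(Q,x_1,\dots,x_m)=Q(x_1)\otimes\dots\otimes Q(x_m)$$
has norm $\prod_l|Q(x_l)|$. By Tonelli's theorem, $|\Phi|^{-2s}$ is integrable on a complex neighborhood of $\mathcal F\times\mathcal X^m$. Fact 2 and compactness give a real neighborhood $\mathcal U$ of $\mathcal F$ with
$$\int_{\mathcal U}\Big(\int_{\mathcal X}|Q(x)|^{-s}dx\Big)^m dQ<\infty.$$

Let $T$ be the set in the lemma. Since $\dim V\le M$, some $Q\in\mathcal F$ has all $e^{-|x|^2/2}q_l$ orthogonal to $V$. Bessel's inequality gives $e^{-|x|^2/2}|Q(x)|\le\operatorname{dist}(\kappa_x,V)$. Hence every $Q'$ within distance $\epsilon$ of $Q$ satisfies $|Q'|\le C\epsilon$ on $T$.

For $\epsilon$ below a threshold independent of $V$, this ball lies in $\mathcal U$. Therefore
$$\epsilon^{k\dim\mathcal P}\big(|T|\epsilon^{-s}\big)^m\le C,\qquad\text{so}\qquad|T|\le C\epsilon^{\,s-k\dim\mathcal P/m}.$$
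Choose $s\in(\theta',\theta)$ and then $m$ large. Values of $\epsilon$ above the threshold are covered by increasing $C$. ∎

## APPENDIX C: Proof of Theorem 1

*Lower bounds.* Let the team have $p'\le p$ robots, and let $V_i\subset\mathcal H$ be spanned by the functionals of robot $i$. Independent noise cannot reduce a posterior variance, so $\Sigma_i(x)\ge\operatorname{dist}(\kappa_x,V_i)^2$.

Fix $\theta'<\theta$ and put $\epsilon_1=cp^{-1/\theta'}$ with $c$ small. By Lemma 2 and a union bound, $\min_i\Sigma_i>\epsilon_1^2$ outside a set $B_1$ of measure at most $|\mathcal X|/4$. Off $B_1$, a rule using one robot has $E>\epsilon_1$, and every convex rule has $E>\epsilon_1^2$ by (7). Taking $\theta'$ close to $\theta$ gives the lower bounds in (a) and (b).

For PoE, (7) reads
$$E\ge\frac{\sum_i\Sigma_i/(\Sigma_i+\sigma_n^2)}{\sum_i1/(\Sigma_i+\sigma_n^2)}.$$
Choose a constant $\epsilon_0>0$ with $|\{\Sigma_i\le\epsilon_0^2\}|\le|\mathcal X|/8$ for every $i$. By Markov's inequality, at least half of the robots have $\Sigma_i>\epsilon_0^2$ outside a set $B_2$ of measure at most $|\mathcal X|/4$. Off $B_2$, the numerator is at least $cp'$.

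Let $\epsilon=\max\{\epsilon_1,\sigma_n\}\ge c\Delta^{\theta/\theta'}$. Off $B_1$, the denominator is at most $\sum_i\min\{\Sigma_i^{-1},\epsilon^{-2}\}$. If $\theta\le2$, Lemma 2 gives
$$\int_{\mathcal X}\min\{\Sigma_i^{-1},\epsilon^{-2}\}\,dx\le C\epsilon^{\theta'-2}.$$
After removing a third set of measure at most $|\mathcal X|/4$, the denominator is at most $Cp'\epsilon^{\theta'-2}$. Hence $E\ge c\epsilon^{2-\theta'}$ on a quarter of $\mathcal X$, which gives the lower bound in (c). If $\theta>2$, take $\theta'>2$. The integrals are then bounded, and the same argument gives $E\ge c$.

*Upper bounds.* Run Algorithm 1 with $\epsilon=(C_0/p)^{1/\theta}$. If this exceeds $1$, the bounds follow from $E\le1$.

Fix a robot, and write $R^j_m=R_{W^j_m}$ and $\Lambda=\Lambda(a)$. The kernel is a tensor product and $\Lambda$ is downward closed. Gram–Schmidt orthogonalization along each axis therefore gives
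$$P_Z=\sum_{\alpha\in\Lambda}\bigotimes_j\big(R^j_{\alpha_j}-R^j_{\alpha_j+1}\big).\tag{9}$$
After expansion, the coefficient of $\bigotimes_jR^j_{\beta_j}$ is $b_\beta=\sum(-1)^{|u|}$, summed over $u\in\{0,1\}^d$ with $\beta-u\in\Lambda$. We have $b_0=1$, and $b_\beta=0$ for $\beta\in\Lambda\setminus\{0\}$. Thus
$$R_Z\kappa_x=-\sum_{\beta\in\{0,\dots,M\}^d\setminus\Lambda}b_\beta\bigotimes_jR^j_{\beta_j}\kappa_{x_j}.$$
Every $\beta$ in this sum satisfies $\prod_jn_j^{-\beta_j}\le\epsilon^{a\cdot\beta}\le\epsilon$. By Lemma 1, every robot with positive weight at $x$ has $\Sigma_Z(x)^{1/2}\le C\epsilon$. This proves (a).

The weights form a product distribution, so the average of each tensor product is the tensor product of the averages. The second bound of Lemma 1 gives $E(x)\le C\epsilon^2$, proving (b).

For (c), use the sites of Algorithm 1 with $\epsilon=C_0^{1/\theta}\Delta$. Again we may assume $\epsilon\le1$. There are at most $\Delta^{-\theta}\le p$ robots, and $\min_i\Sigma_i\le C\Delta^2$. The PoE weights therefore satisfy $w_i\le C\Delta^2/\Sigma_i$. Separating the robots with $\Sigma_i\le\Delta^2$ in (7) gives
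$$E\le\Delta+C\Delta^2\sum_i\min\{\Sigma_i^{-1/2},\Delta^{-1}\}.$$
By Lemma 2, each minimum has integral at most $C\Delta^{\min\{\theta-1,0\}-\eta}$. Summing over the robots proves (c). ∎

## APPENDIX D: Proof of Theorem 2

By (3) and (4), the PoE error is $N/D$, where
$$N(x)=\sum_i\frac{G(Z_i,x)}{\omega_{Z_i}(x)},\qquad D(x)=\sum_i\Sigma_i(x)^{-1}\asymp\sum_i\omega_{Z_i}(x)^{-2}\quad\text{on }[0,L].\tag{10}$$
For a deterministic field, $G=g/\|r\|^2$. For the prior, $G=r/\|r\|^2$ and $E=\|N\|/D$. In both cases $G$ is smooth, including at coincident nodes. In the deterministic case, constants may depend on $f$.

### Part (a)

Let $z_J$ be the node nearest to $x$, and let $\tau=|x-z_J|>0$. By symmetry, assume $J\le n/2$. Then
$$|x-z_j|\asymp|j^2-J^2|/n^2\qquad(j\ne J).\tag{11}$$
Put $h=\max\{J,1\}/n^2$ and $\rho=n^2h^2$, so that $\tau\le Ch\le C/n$. A window containing $z_J$ gives $D\ge c\tau^{-2}h^{2-2M}$. It suffices to prove
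$$\|N(x)\|\le C\rho^{1-M}/\tau,\tag{12}$$
since then $\|N\|/D\le C\tau n^{2-2M}\le Cn^{1-2M}$.

Fix a large constant $J_0=J_0(M)$. If $J\le J_0$, termwise use of (11) gives
$$\|N\|\le Cn^{2M-2}/\tau+Cn^{2M}\sum_{i\ge0}(1+i)^{-2M}.$$
This implies (12), because here $\tau\le Cn^{-2}$ and $\rho\asymp n^{-2}$.

Let $J>J_0$. Take a smooth cutoff $\chi$ that is supported in $[1/2,3/2]$ and equals $1$ on $[3/4,5/4]$. Split $N$ using the factors $\chi(i/J)$ and $1-\chi(i/J)$. By (11), the second part has norm at most
$$Cn^{2M}\sum_i\max\{i,J\}^{-2M}\le Cn^{2M}J^{1-2M}=C\rho^{1-M}/h.$$

For the first part, write $z_j=\rho\zeta(j/J)$ with $\zeta(t)=\rho^{-1}L\sin^2(\pi Jt/2n)$. On $[1/4,7/4]$ we have $\zeta'\asymp1$, and each derivative of $\zeta$ is bounded uniformly in $J$ and $n$. Let $\omega_i^{(m)}=\prod_{l=0}^{m-1}(x-z_{i+l})$. The first part equals $\sum_iF_M(i/J)/\omega_i^{(M)}$, where
$$F_M(t)=\chi(t)\,G\big(\rho\zeta(t),\dots,\rho\zeta(t+\tfrac{M-1}J),x\big)$$
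has uniformly bounded derivatives of each order.

For $m\ge2$,
$$\frac1{\omega_i^{(m)}}=\frac1{h\,b_m(i/J)}\Big(\frac1{\omega_{i+1}^{(m-1)}}-\frac1{\omega_i^{(m-1)}}\Big),\qquad b_m(t)=J\big(\zeta(t+\tfrac{m-1}J)-\zeta(t)\big).$$
Here $b_m\asymp1$, with uniformly bounded derivatives. Since $hJ=\rho$, summation by parts yields
$$\sum_i\frac{F_m(i/J)}{\omega_i^{(m)}}=\frac1\rho\sum_i\frac{F_{m-1}(i/J)}{\omega_i^{(m-1)}},\qquad F_{m-1}(t)=J\Big[\frac{F_m}{b_m}\big(t-\tfrac1J\big)-\frac{F_m}{b_m}(t)\Big].$$
Each $F_{m-1}$ again has uniformly bounded derivatives. Its support grows by at most $1/J$, so all arguments stay in $[1/4,7/4]$ when $J_0$ is large. After $M-1$ steps, the first part equals
$$\rho^{1-M}\sum_j\frac{F_1(j/J)}{x-z_j}.$$

The term $j=J$ of this sum is $O(1/\tau)$. Pair the terms $j=J\pm k$ for $1\le k\le3J/4$. We have
$$|x-z_{J\pm k}|\ge ckh,\qquad|2x-z_{J+k}-z_{J-k}|\le Ch(1+k^2/J),$$
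and the two values of $F_1$ differ by $O(k/J)$. Each pair is therefore $O(h^{-1}(J^{-1}+k^{-2}))$, and all pairs together are $O(1/h)$. This proves (12).

### Part (b)

The idea is that $N$ is large at a point outside the workspace, and subharmonicity carries this information inside.

The coefficients $v_l(Z)$ of Section II-B are bounded for sites in $[0,L]$. Hence $\mu_Z(x)\to0$ as $|x|\to\infty$, uniformly in $Z$. By Assumption 3, there is a real $x_0\notin[0,L]$ with $|f(x_0)|>2\sup_Z|\mu_Z(x_0)|$. All local errors at $x_0$ have the same sign, and $\Sigma_i\le1$. Thus
$$|N(x_0)|\ge p|f(x_0)|/2.$$

Take a closed rectangle $\Omega$ in the closed upper half-plane whose base is a real interval with $[0,L]\cup\{x_0\}$ in its interior. If its height is small, analyticity and compactness show that all $G(Z,\cdot)$ are holomorphic and uniformly bounded on one neighborhood of $\Omega$. There,
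$$|N(x)|\le Cp\operatorname{dist}(x,[0,L])^{-M}.\tag{13}$$
In particular, $N/p$ has a uniformly bounded derivative near $x_0$. So there is an interior point $x_1$ of $\Omega$, independent of the team, with $|N(x_1)|\ge cp$.

Let $\varpi$ be harmonic measure on $\partial\Omega$ from $x_1$. It has a bounded density and gives positive mass to $[0,L]$. The function $N$ is a holomorphic function divided by a polynomial with real zeros. The log modulus of the former is subharmonic. That of the latter equals its harmonic-measure average, as one sees by moving the zeros just below the axis and passing to the limit. Therefore
$$-C\le\log\frac{|N(x_1)|}p\le\int_{\partial\Omega}\log\frac{|N|}p\,d\varpi.$$
By (13), the boundary outside $[0,L]$ contributes at most $C$. Hence
$$\int_{[0,L]}\log(|N|/p)\,d\varpi\ge-C.\tag{14}$$

Next, (3) gives $|\{x\in[0,L]:\Sigma_i^{-1}>t\}|\le Ct^{-1/(2M)}$ for all $t>0$. It follows that
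$$|\{D>t\}|\le\frac1t\sum_i\int_0^L\min\{\Sigma_i^{-1},t\}\,dx\le Cp\,t^{-1/(2M)}.$$
Integrating this tail bound gives $\int_{[0,L]}\log^+(D/p^{2M})\,d\varpi\le C$. Together with (14),
$$\int_{[0,L]}\log\big(p^{2M-1}|f-\tilde\mu|\big)\,d\varpi\ge-C.$$
Jensen's inequality and the bounded density of $\varpi$ prove (b).

### Part (c)

Here $G=r/\|r\|^2$, so $\|G\|\asymp1$ and $\|\partial_xG\|\le C$. Expand
$$\frac1{\omega_{Z_i}(x)}=\sum_{z\in Z_i}\frac{b_z}{x-z},\qquad|b_z|=|\omega_{Z_i}'(z)|^{-1}\le\delta^{1-M}.$$
Let $z$ maximize $|b_z|=:b$ over the team. Put $\tau=\gamma\delta$ with $0<\gamma\le1/4$. Choose $x_1,x_2\in[0,L]$ on the same side of $z$, at distances $\tau$ and $2\tau$.

No site is shared, so only one term of $N$ has a pole at $z$. Between $x_1$ and $x_2$, this term changes by at least $b(c/\tau-C)$ in norm. The other terms together change by at most
$$Cb\tau\sum_{z'\ne z}|z-z'|^{-2}\le Cb\gamma^2/\tau.$$
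For a small constant $\gamma$, we get $\|N\|\ge cb/\tau$ at one of the two points. At both points, the same expansion gives $D\le Cb^2/\tau^2$. Thus $\sup E\ge c\tau/b\ge c\delta^M$. ∎

## APPENDIX E: Proof of Theorem 3

Suppose that $u$ solves $\prod_{l=1}^M(d/dt-\lambda_l)u=0$ with $\lambda\in[0,L]^M$. Then
$$|u(t)|\le Ce^{C|t|}\max_{[0,L]}|u|\qquad(t\in\mathbb C).$$
Indeed, the maximum is continuous and positive on the compact set of pairs formed by $\lambda$ and unit initial data. It therefore controls the initial data, and Grönwall's inequality gives the bound.

By (5), $e^{x\cdot x/2}\mu_i(x)$ solves such an equation in each coordinate. Applying the bound $d$ times shows that its modulus is at most $C\bar\mu e^{C|x|}$ on $\mathbb C^d$. The admissible means are thus locally uniformly bounded entire functions that tend uniformly to zero at real infinity. By Assumption 3, we can fix $x_0\in\mathbb R^d$ with $|f(x_0)|>2|\mu_i(x_0)|$ for all of them.

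The variances in (5) also extend to locally uniformly bounded entire functions, because $x\mapsto\kappa_x$ is entire and $\|S_i\|\le1$. They are nonnegative on $\mathbb R^d$. Take a real cube containing $\mathcal X$ and $x_0$. On a fixed, small, connected complex neighborhood $U$ of this cube, $f$ is holomorphic and bounded, and $\operatorname{Re}\Sigma_i\ge-\sigma_0^2/2$. Hence the functions
$$A=\frac1p\sum_i\frac{f-\mu_i}{1+\Sigma_i/\sigma_n^2}$$
are holomorphic and bounded on $U$, uniformly over all teams and all $\sigma_n\ge\sigma_0$. They satisfy
$$|A(x_0)|\ge\frac{|f(x_0)|}{2(1+\sigma_0^{-2})},\qquad|A|\le|f-\tilde\mu|\ \text{ on }\mathcal X.$$

Suppose that $\int_{\mathcal X}|f-\tilde\mu|\to0$ along a sequence of teams. Montel's theorem gives a holomorphic limit of a subsequence of the functions $A$. This limit vanishes on $\mathcal X$ but not at $x_0$, contradicting the identity theorem. ∎
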